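# Expedited Online Learning Against the True Optimum: Condition-Number Bounds with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract—** Knowing which states of a Markov decision process (MDP) behave alike allows a learner to reuse its samples. Thangeda, Ornik, and Topcu bound the number of steps at which such a learner trails the optimal Bayesian policy by more than $\epsilon$. Their bound grows as $H^6/\epsilon^2$ for horizon $H$. We compare the learner with the optimal policy of the true MDP instead. Suppose that rewards are known and that the state-action pairs fall into $J$ known classes of nearly identical dynamics, each with at most $k$ known possible outcomes. Put $d=Jk$. We give a polynomial-time algorithm that uses no prior and, with high probability, is $\epsilon$-optimal at all but $\tilde O(dH^2\epsilon^{-1}\min\{\kappa,H/\epsilon\})$ steps. Here $\kappa$ is a condition number that the algorithm is not told. We prove that $\kappa$ has mean $\tilde O(\rho d|S_0|)$ under every $\rho$-regular distribution of dynamics, a family that includes Dirichlet distributions and Gaussian perturbations of arbitrary log-probabilities. The set $S_0$ holds the states where planning starts, which means all states if there are no resets. The average bound is therefore of order $1/\epsilon$. For episodic interaction with one start state, the exponents of $H$ and $\epsilon$ are optimal both on average and in the worst case. For the weighted beliefs of the original work, with $\epsilon\le1$ and transitions that follow the belief, a second algorithm reduces $H^6$ to $H^3$ against a stronger benchmark.

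**Index Terms—** Markov decision processes, online learning, sample complexity, side information, smoothed analysis

## I. INTRODUCTION

We consider an agent that learns to control an unknown MDP while knowing that some of its states have similar dynamics. A rover is a typical example, since its slip probabilities depend on the terrain type much more than on its location. The agent should need few steps before its plans are nearly optimal, even if the number of states is large.

Near-Bayesian analysis [2], [3] counts the steps at which the agent trails the optimal Bayesian policy. Building on [4], Thangeda, Ornik, and Topcu [1, Theorem 1] add side information to this analysis. Their states form $h$ groups of size at most $M$, and samples are shared within a group with weight at least $p$. They obtain the bound

$$\tilde O\Big(h|A|\,\frac{1-(1-p)^M}{p}\,\frac{H^6}{\epsilon^2}+hM|A|\,\frac{H^3}{\epsilon}\Big).\tag{1}$$

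The printed bound also contains divisions by $n_V+1$, where $n_V$ is the size of the visible set. The derivation of [1, (11)] requires the sample threshold to be multiplied by this number instead, so we treat $n_V$ as a constant in comparisons.

The objective posed in [1, Section II-C] is near-optimality in the true MDP, which a Bayesian guarantee does not supply. Theorem 1 reaches this objective when the members of each class have nearly identical dynamics. Its bound adapts to the instance and, averaged over any regular distribution of dynamics, grows as $1/\epsilon$. Theorem 2 treats arbitrary weights in the setting of (1) and improves both the bound and the benchmark.

### A. Relation to Earlier Results

Classes with identical dynamics are studied in [5], [6]. The closest worst-case result is that of Dann et al. [7]. For exactly identical classes it gives $\tilde O(JH^2/\epsilon^2+JkH^2/\epsilon)$ episodes. The $1/\epsilon^2$ branch of Theorem 1 is therefore not our contribution, and its leading term is larger by a factor $k$. The new parts are the $1/\epsilon$ branch and the bound on $\kappa$.

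Faster rates are known when one assumes action gaps [8] or curvature [9]. We assume neither. We prove that a suitable curvature holds on average, with constants that depend on the horizon only logarithmically, and we show how to verify it from data. For bandits, averaging gaps over a prior goes back to Lai [10]; see also [11]. For MDPs under arbitrary priors, the minimax Bayesian regret rate is a square root [12], which corresponds to $1/\epsilon^2$.

Several tools are borrowed. We use the explore-or-exploit structure of [13], policy certificates [14], and exploration bonuses of order $1/n$ [2], [15]. Lemma 1 is a form of Hellinger subadditivity (cf. [16]). Lemma 6 uses the covering argument behind the Hardy–Littlewood maximal inequality. It is related to isolation lemmas [17] and to generic quadratic growth in convex programs [18]. Section V uses the total-variance method [19] and a Bernstein inequality for Dirichlet distributions (cf. [20]). All lemmas are proved below.

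### B. Organization

Section II states the problem. Section III defines the side information, the condition number, and the algorithm. Section IV contains the main theorem and a lower bound. Section V treats weighted beliefs.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. MDP Formulation

The MDP has finite state and action sets $S$ and $A$, known rewards $R(s,a)\in[0,1]$, horizon $H$, and unknown dynamics $P$.

A *plan* from a state is a deterministic, history-dependent rule for taking up to $H$ actions. It may halt early, after which it earns nothing and makes no transitions. Halting does not change the optimal value, and we allow it for the sake of the analysis. Let $Z\in[0,1]$ be the total reward divided by $H$. In a model $p$, the *value* and *loss* of a plan $\pi$ are

$$V^\pi(p)=\mathbb E_p^\pi Z,\qquad \ell^\pi(p)=V^*(p)-V^\pi(p),$$

where $V^*=\max_\pi V^\pi$. We suppress the start state. A plan is *$\epsilon$-optimal* if $H\ell^\pi(P)\le\epsilon$.

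### B. Problem Statement

We consider two modes of interaction.

- In the *continuing* mode of [1], the agent holds a plan from its current state at each step and takes that plan's first action. We put $S_0=S$.
- In the *episodic* mode, the agent follows one plan throughout each episode of $H$ steps. Episodes start in a set $S_0$.

In both modes the agent may commit to an *excursion* of $H$ steps. A step is a *mistake* if it lies in an excursion or its plan is not $\epsilon$-optimal. We seek to bound the total number of mistakes over infinite time.

Throughout, $0<\epsilon\le H$, $0<\delta<1$, and $\zeta=\epsilon/(20H)$. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

## III. LEARNING WITH SIDE INFORMATION

### A. Side Information

Each pair $(s,a)$ has a known class $j=j(s,a)\in\{1,\dots,J\}$. Class $j$ has an outcome set $O_j$ with $|O_j|\le k$. A known injection $f(s,a,\cdot):O_j\to S$ lists the possible successors and plays the role of the permutations in [1].

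A *model* $p$ assigns a distribution $p_{s,a}$ on $O_j$ to each pair. A *class model* $\theta$ assigns one strictly positive distribution $\theta_j$ to each class. Its coordinates are indexed by $c=(j,i)$ with $i\in O_j$. Put

$$d=Jk,\qquad \lambda=\Big(2+\log\frac H\zeta\Big)^2,\qquad \eta=\frac{\zeta^2}{\lambda J},\qquad \gamma=\frac{\zeta}{100\sqrt{kH\lambda}}.$$

**Assumption 1:** There is a class model $\theta$ such that $|\sqrt{P_{s,a}(i)}-\sqrt{\theta_{j(s,a),i}}|\le\gamma$ for all $s,a,i$.

Every MDP satisfies this assumption when each pair is its own class. If the states form $h$ groups whose members are $\gamma^2/4$-distant in the sense of [1, Definition 1], then it holds with $J=h|A|$.

### B. The Condition Number

Fix a class model $\theta$ and a plan $\pi$. Let $N_j$ count the uses of class $j$, and let $N_c$ count the occurrences of outcome $c=(j,i)$. Define

$$M_c=N_c-\theta_cN_j,\qquad \mu_j^\pi=\mathbb E N_j,\qquad g_c^\pi=\mathbb E[ZM_c].$$

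The variable $M_c$ is a stopped martingale, so $\mathbb EM_c=0$ and $\mathbb EM_c^2\le\theta_c\mu_j^\pi$. Also, both $\mathbb E[ZN_c]$ and $\theta_c\mathbb E[ZN_j]$ lie in $[0,\theta_c\mu_j^\pi]$. Hence

$$|g_c^\pi|\le\min\Big\{\theta_c\mu_j^\pi,\ \sqrt{\theta_c\mu_j^\pi}\Big\}.\tag{2}$$

**Definition 1 (condition number):** Let $\kappa_c(\theta,s)$ be the least $K\ge1$ such that all plans $\pi,\pi'$ from $s$ satisfy

$$(g_c^\pi-g_c^{\pi'})^2\le K\,\theta_c(\mu_j^\pi+\mu_j^{\pi'}+\eta)\,(\ell^\pi+\ell^{\pi'}+\zeta).\tag{3}$$

Put $\kappa(\theta,s)=\sum_c\kappa_c(\theta,s)$ and $\kappa(\theta)=\max_{s\in S_0}\kappa(\theta,s)$.

The number $g_c^\pi$ is the derivative of the value with respect to the log-odds of outcome $c$. Thus $\kappa$ is small when nearly optimal plans respond similarly to errors in $\theta$. By (2), $\kappa_c\le2/\zeta$.

**Definition 2 (regular distribution):** A distribution of class models is *$\rho$-regular* if the following holds for each $c=(j,i)$ with $|O_j|\ge2$. Given the other classes and the proportions among the other outcomes of class $j$, the log-odds $\log(\theta_c/(1-\theta_c))$ has a density $\psi$ with $\sum_{n\in\mathbb Z}\sup_{[n,n+1]}\psi\le\rho$.

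For a unimodal density this sum is at most $1+3\max\psi$, and averaging densities preserves the bound. Consequently, if $\theta_c\propto e^{\xi_c}$ within each class, where the $\xi_c$ are independent with unimodal densities bounded by $b$, then $\rho=1+3b$ is valid. This gives two examples.

- Independent Dirichlet distributions with parameters at most $\alpha$ have $\rho\le1+2\sqrt\alpha$. Here the $\xi_c$ are logarithms of gamma variables.
- Adding independent Gaussian noise of standard deviation $\sigma$ to arbitrary log-probabilities and renormalizing gives $\rho\le1+2/\sigma$.

### C. Indirect Sampling with a Certificate

Put

$$L=10\log\frac{dH}{\zeta\delta},\qquad \beta=25kL,\qquad m=\lceil196\lambda H\beta/\zeta^2\rceil.$$

The agent pools the first $m$ outcomes observed in each class. Let $n_j$ and $n_c$ be the resulting counts.

**Algorithm 1.** When a plan is needed at state $s$:

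1. Set $\hat\theta_c=(n_c+L)/(n_j+|O_j|L)$ and $y_j=\min\{1,\beta/n_j\}$, with $y_j=1$ if $n_j=0$.
2. Starting from $U_H=0$ and writing $j=j(x,a)$, compute
$$U_t(x)=\max_a\Big[y_j+(1-y_j)\sum_i\hat\theta_{ji}\,U_{t+1}(f(x,a,i))\Big].$$
Set $\omega=14U_0(s)$.
3. Compute $\hat K$ with $\kappa(\hat\theta,s)\le\hat K\le16\kappa(\hat\theta,s)$, using Lemma 5.
4. If $\lambda\omega\min\{\hat K,1/\zeta\}\le\zeta$, adopt a non-halting optimal plan of $\hat\theta$. Otherwise, make an excursion using the maximizing actions of step 2.

## IV. THEORETICAL SAMPLE BOUNDS

**Theorem 1:** Under Assumption 1, Algorithm 1 uses polynomially many arithmetic operations per step and has the following properties in either mode.

(a) With probability at least $1-\delta$, every plan adopted outside excursions is $\epsilon$-optimal, and the number of mistakes is at most

$$N(\theta)=C\,\frac{dH^2L^4}{\epsilon}\,\min\Big\{\kappa(\theta),\frac H\epsilon\Big\}.$$

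(b) If $\theta$ has a $\rho$-regular distribution, then $\mathbb E\kappa(\theta)\le C\rho|S_0|dL^2$. Hence

$$\mathbb EN(\theta)\le C\rho\,|S_0|\,d^2H^2L^6/\epsilon.$$

The algorithm does not know the distribution or $\rho$. When $|S_0|$ is bounded, the bound in (b) has no dependence on $|S|$. A Bayesian guarantee follows as well.

**Corollary 1:** Let $P$ be drawn from any prior supported on MDPs that satisfy Assumption 1 for the given classes. Run Algorithm 1 with $\delta\zeta$ in place of $\delta$. With probability at least $1-\delta$, every plan adopted outside excursions has posterior expected total reward within $2\epsilon$ of that of the optimal Bayesian policy.

*Proof:* The failure event in Theorem 1(a) has probability at most $\delta\zeta$. By Doob's maximal inequality, with probability at least $1-\delta$ its posterior probability never exceeds $\zeta$. In that case each adopted plan has posterior expected loss at most $21\zeta\le2\epsilon/H$. The optimal Bayesian value is at most the posterior mean of $V^*(P)$. ∎

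The next result shows that the exponents of $H$ and $\epsilon$ cannot be lowered.

**Proposition 1:** Let $H\ge2$, $\epsilon\le H/100$, and $\delta\le1/8$. There is a family of episodic problems, indexed by $\vartheta\in(0,1)$, with $|S_0|=1$, $d=4$, and the following property. If an agent makes at most $N(\vartheta)$ mistakes with probability at least $1-\delta$ for each $\vartheta$, then

$$\sup_\vartheta N(\vartheta)\ge c_0H^3/\epsilon^2,\qquad \int_0^1N(\vartheta)\,d\vartheta\ge c_0H^2/\epsilon.$$

Uniform $\vartheta$ gives a $\rho$-regular distribution with $\rho\le3$.

### A. Proof of Theorem 1(a)

We first show that a small condition number lets us compare losses in two nearby models. We then show that the condition number is stable under estimation and can be computed. Finally, we count the excursions.

Fix a start state and $y\in[0,1]^J$. Call two models *$y$-close* if $\|\sqrt{p_{s,a}}-\sqrt{p'_{s,a}}\|_2^2\le y_{j(s,a)}$ whenever $y_{j(s,a)}<1$.

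For a plan $\pi$ that uses classes $j_0,j_1,\dots$, let $X=\min\{1,\sum_ty_{j_t}\}$. Let $\bar\pi$ follow $\pi$ but halt just before an action that would bring this sum to at least $1$. Then $\bar\pi$ uses only classes with $y_j<1$. The sum of $y$ over its actions is at most $X$, and it cuts $\pi$ short with probability at most $\mathbb EX$.

**Lemma 1:** Let $p,p'$ be $y$-close, and let $Q,Q'$ be the corresponding trajectory laws of $\bar\pi$. Then

$$\|\sqrt Q-\sqrt{Q'}\|_2^2\le\sqrt{\mathbb E^\pi_pX\cdot\mathbb E^\pi_{p'}X},\qquad \mathbb E^\pi_{p'}X\le7\,\mathbb E^\pi_pX.$$

If both expectations are at most $\omega$, then $|V^\pi(p)-V^\pi(p')|\le\omega+\sqrt\omega$.

*Proof:* Consider the affinity $\sum\sqrt{QQ'}$ of the laws of the first $t$ transitions. By Cauchy–Schwarz, the next transition lowers it by at most $\frac12\sqrt{\mathbb E_py_{j_t}\,\mathbb E_{p'}y_{j_t}}$, where $y_{j_t}$ is taken as zero after halting. Summing over $t$ and applying Cauchy–Schwarz again gives the first bound.

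Put $a=\sqrt{\mathbb E_pX}$ and $b=\sqrt{\mathbb E_{p'}X}$. The trajectory of $\bar\pi$ determines $X\in[0,1]$, so the triangle inequality gives $b\le a+\sqrt{ab}$. This implies $b^2\le7a^2$.

Finally, halting lowers each value by an amount in $[0,\omega]$, and total variation is at most $\|\sqrt Q-\sqrt{Q'}\|_2$. ∎

**Lemma 2:** Let $\theta,\theta'$ be class models and put $u_c=\log(\theta'_c/\theta_c)$. With $g$ and $\mu$ computed in $\theta$, every plan satisfies

$$\Big|V^\pi(\theta')-V^\pi(\theta)-\sum_cu_cg_c^\pi\Big|\le\sum_j\mu_j^\pi\,\mathrm{KL}(\theta_j\|\theta'_j).$$

*Proof:* The likelihood ratio $\Lambda$ of $\theta'$ to $\theta$ satisfies

$$\log\Lambda=\sum_cu_cM_c-\sum_jN_j\,\mathrm{KL}(\theta_j\|\theta_j').$$

Since $V^\pi(\theta')=\mathbb E[Z\Lambda]\ge\mathbb E[Z(1+\log\Lambda)]$ and $0\le Z\le1$, we obtain the lower bound on $V^\pi(\theta')$. The same argument for $1-Z$, together with $\mathbb EM_c=0$, gives the upper bound. ∎

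**Lemma 3:** Let $\theta,\theta'$ be $y$-close class models in which every plan has $\mathbb EX\le\omega$. Suppose that $\kappa=\kappa(\theta,s)$ satisfies $\kappa\le1/\zeta$ and $\lambda\kappa\omega\le\zeta$. Then every plan satisfies

$$\ell^\pi(\theta)\le2\ell^\pi(\theta')+18\zeta,\qquad \ell^\pi(\theta')\le2\ell^\pi(\theta)+18\zeta.$$

*Proof:* Put $\theta''=(1-\zeta/H)\theta'+(\zeta/H)\theta$. By stepwise coupling, values in $\theta''$ and $\theta'$ differ by at most $\zeta$. Each coordinate of $\theta''$ lies between those of $\theta$ and $\theta'$, so $\theta''$ is $y$-close to $\theta$. Moreover, $u_c=\log(\theta_c''/\theta_c)\ge-\log(H/\zeta)$.

For $u\ge-b$ with $b\ge0$, we have

$$\max\{u^2,\ e^u-1-u\}\le(2+b)^2(e^{u/2}-1)^2.$$

To check this, put $v=e^{u/2}-1$. Then $|u|\le2v$ for $u\ge0$, and $|u|\le(2+|u|)|v|$ for $u<0$. Also, $e^u-1-u\le v^2+\max\{v^2,u^2/4\}$. It follows that, whenever $y_j<1$,

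$$\sum_i\theta_{ji}u_{ji}^2\le\lambda y_j,\qquad \mathrm{KL}(\theta_j\|\theta_j'')=\sum_i\theta_{ji}(e^{u_{ji}}-1-u_{ji})\le\lambda y_j.$$

Take two plans, and write $D=V^\pi-V^{\pi'}$ and $e=\ell^\pi(\theta)+\ell^{\pi'}(\theta)$. Replace the plans by $\bar\pi,\bar\pi'$, replace $\theta'$ by $\theta''$, and apply Lemma 2. This gives

$$|D(\theta')-D(\theta)|\le2\omega+2\zeta+2\lambda\omega+\sum_c|u_c|\,|g_c^{\bar\pi}-g_c^{\bar\pi'}|.$$

Only classes with $y_j<1$ contribute to the sum. By (3) and Cauchy–Schwarz, the sum is at most

$$\sqrt{\kappa\lambda(2\omega+J\eta)(e+2\omega+\zeta)}\le\sqrt{3\zeta(e+3\zeta)}\le e/2+3\zeta.$$

Therefore $|D(\theta')-D(\theta)|\le e/2+9\zeta$.

Taking $\pi'$ optimal in $\theta$ gives the first claim. Now take $\pi'$ optimal in $\theta'$. The first claim gives $\ell^{\pi'}(\theta)\le18\zeta$, and the second claim follows. ∎

**Lemma 4:** Assume the hypotheses of Lemma 3 with $\theta'=\hat\theta$. Assume also that $\theta_c\le9\hat\theta_c$ whenever $y_j<1$. Then $\kappa_c(\hat\theta,s)\le C\kappa_c(\theta,s)$ for every $c$.

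*Proof:* Hats denote quantities computed in $\hat\theta$. Given $\pi$, let $\sigma$ follow $\bar\pi$ but also halt once the likelihood ratio $\Lambda$ of $\theta$ to $\hat\theta$ exceeds $2$. At the end of $\sigma$ we have $\Lambda\le18$. The trajectory of $\sigma$ is a function of that of $\bar\pi$, so Lemma 1 gives $\hat{\mathbb E}(\sqrt\Lambda-1)^2\le\omega$.

The event $\Lambda>2$ consequently has probability at most $\omega/(1-2^{-1/2})^2\le12\omega$ in either model. Thus $\sigma$ cuts $\pi$ short with probability at most $13\omega$. Every action of $\sigma$ is taken while $\Lambda\le2$. Together with Lemma 3, these facts give

$$\mu_j^\sigma\le2\hat\mu_j^\pi,\qquad \ell^\sigma\le2\hat\ell^\pi+31\zeta.\tag{4}$$

Put $v=\hat\theta_c\hat\mu_j^\pi$, and let $F=Z\hat M_c$ on the trajectory of $\sigma$. We make three comparisons.

First, by optional stopping, $\hat g_c^\pi-\hat g_c^\sigma$ is the expectation of $\hat M_c$ under $\pi$ times the return lost by halting. Cauchy–Schwarz gives

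$$|\hat g_c^\pi-\hat g_c^\sigma|\le\sqrt{13\omega v}.$$

Second, since $\hat g_c^\sigma=\hat{\mathbb E}F$,

$$|\mathbb EF-\hat g_c^\sigma|=\big|\hat{\mathbb E}[F(\sqrt\Lambda+1)(\sqrt\Lambda-1)]\big|\le(1+\sqrt{18})\sqrt{\omega v}.$$

Third, if $y_j<1$, then $|\theta_c-\hat\theta_c|\le4\sqrt{\hat\theta_cy_j}$ and $\mu_j^\sigma y_j\le\omega$. If $y_j=1$, then $\mu_j^\sigma=0$. In both cases,

$$|g_c^\sigma-\mathbb EF|\le\mu_j^\sigma|\theta_c-\hat\theta_c|\le4\sqrt{2\omega v}.$$

Adding the three bounds gives $|\hat g_c^\pi-g_c^\sigma|\le15\sqrt{\omega v}$. Construct $\sigma'$ and $v'$ from $\pi'$ in the same way. Then

$$(\hat g_c^\pi-\hat g_c^{\pi'})^2\le2(g_c^\sigma-g_c^{\sigma'})^2+C\omega(v+v').$$

If $y_j=1$, the first term vanishes. Otherwise, bound it using (3), (4), and $\theta_c\le9\hat\theta_c$. Since $\omega\le\zeta$ and $\kappa_c\ge1$, we obtain (3) for $\hat\theta$ with $K=C\kappa_c(\theta,s)$. ∎

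**Lemma 5:** Step 3 of Algorithm 1 takes polynomially many arithmetic operations.

*Proof:* Work in $\hat\theta$ and fix $c$. For a pair of plans, write

$$G=g_c^\pi-g_c^{\pi'},\qquad \nu=\hat\theta_c(\mu_j^\pi+\mu_j^{\pi'}+\eta),\qquad e=\ell^\pi+\ell^{\pi'}+\zeta.$$

Say that $K\ge1$ *passes* if $xG\le e+Kx^2\nu$ for all pairs and all powers of two $x$ in $[\zeta/H,\ 12(\hat\theta_c\eta\zeta)^{-1/2}]$.

By the arithmetic-geometric mean inequality, $K$ passes if $\kappa_c\le4K$. Conversely, suppose $K$ passes, and order a pair so that $G\ge0$. If $G^2\le\hat\theta_c\eta\zeta$, then $G^2\le\nu e$. Otherwise, since $G\le2H$ and $\zeta\le e\le3$, the grid contains some $x\in[2e/G,4e/G]$. That choice gives $G^2\le16K\nu e$. The least passing power of two therefore satisfies $\kappa_c\le16K\le16\kappa_c$.

For fixed $x$ and $K$, the test separates into two maximizations over plans, with objectives

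$$\mathbb E[Z(1\pm xM_c)-Kx^2\hat\theta_cN_j].$$

By the martingale property, each reward in $ZM_c$ may be multiplied by the running value of $M_c$ instead of its final value. Dynamic programming over the step, the state, and the running counts $(N_c,N_j)$ then solves both problems. Only logarithmically many values of $x$ and $K$ are needed. Summing $16K$ over $c$ gives $\hat K$. ∎

We can now prove Theorem 1(a).

*Estimation.* Each outcome recorded for class $j$ equals $i$ with a conditional probability whose square root is within $\gamma$ of $\sqrt{\theta_c}$. The Chernoff bound applies to such adapted indicators, and Bernoulli relative entropy satisfies $\mathrm{KL}(x\|z)\ge(\sqrt x-\sqrt z)^2$. Our parameters satisfy $\gamma^2\le L/m$ and $2dme^{-L}\le\delta/2$. A union bound therefore shows that, with probability at least $1-\delta/2$,

$$|\sqrt{n_c/n_j}-\sqrt{\theta_c}|\le2\sqrt{L/n_j}\tag{5}$$

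for all $c$ and at all times with $n_j\ge1$. Assume this event.

If $y_j<1$, then $n_j>25kL$. In that case $\sqrt{\hat\theta_j}$ is within Euclidean distance $2\sqrt{kL/n_j}$ of the square root of the empirical distribution. By (5) and Assumption 1, $\hat\theta$ is $y$-close to both $\theta$ and $P$. Moreover, $\theta_c\le8(n_c+L)/n_j\le9\hat\theta_c$.

Step 2 maximizes $\hat{\mathbb E}[1-\prod_t(1-y_{j_t})]$ over all plans, and

$$X/2\le1-\prod_t(1-y_{j_t})\le X.$$

By Lemma 1, every plan has $\mathbb EX\le\omega$ in each of $\hat\theta$, $\theta$, and $P$. The excursion plan has $\mathbb E_PX\ge U_0(s)/7=\omega/98$.

*Accuracy.* Suppose the test in step 4 succeeds. If $\hat K\ge1/\zeta$, then $\omega\le\zeta^2$, and Lemma 1 bounds the true loss by $4\zeta$.

Otherwise, apply Lemma 3 with $\hat\theta$ as its first model. The adopted plan has loss at most $18\zeta$ in $\theta$. Lemma 1 with the constant vector $k\gamma^2$, for which no halting occurs, shows that values in $\theta$ and $P$ differ by at most $\sqrt{Hk}\,\gamma\le\zeta$. The true loss is thus at most $20\zeta=\epsilon/H$.

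*Progress.* Put $\kappa^*=\min\{\kappa(\theta),1/\zeta\}$. For a sufficiently large absolute constant $C$, the test succeeds whenever $C\lambda\kappa^*\omega\le\zeta$. This is immediate if $\kappa^*=1/\zeta$, and otherwise follows from Lemma 4. Hence every excursion has

$$\omega>\frac{c_0\zeta}{\lambda\kappa^*}\qquad\text{and}\qquad\omega>\frac{\zeta^2}{\lambda},$$

where the second inequality follows directly from the test.

For an excursion, let $Y=\min\{1,\sum_ty_{j_t}\mathbf 1\{n_{j_t}<m\}\}$, using the counts at its start. The omitted classes contribute at most $H\beta/m\le\omega/196$ to $X$. Thus

$$\mathbb E[Y\mid\text{past}]\ge\omega/196\ge c_0\zeta/(\lambda\kappa^*).\tag{6}$$

*Counting.* On every trajectory,

$$Y\le2\beta\sum_j\mathbf 1\{n_j<m\}\min\Big\{1,\frac{N_j}{1+n_j}\Big\}.$$

Fix $j$ and $r\ge0$. Consider the excursions that start with $n_j<m$ and $2^r\le1+n_j<2^{r+1}$. All but the last use class $j$ fewer than $2^r$ times in total, so the corresponding minima sum to at most $2$. Over all excursions, it follows that

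$$\sum Y\le4\beta J(1+\log_2m)\le CdL^2.$$

For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence $\exp\sum(\frac12\mathbb E[Y\mid\text{past}]-Y)$ is a supermartingale. With probability at least $1-\delta/2$, at all times,

$$\sum\mathbb E[Y\mid\text{past}]\le2\sum Y+2\log(2/\delta).\tag{7}$$

Combining (6), (7), and $\lambda\le L^2$ bounds the number of excursions by $C\kappa^*dL^4/\zeta$. Each has $H$ steps. ∎

### B. Proof of Theorem 1(b)

Fix $s$ and $c=(j,i)$. If $|O_j|=1$, then $\kappa_c=1$. Otherwise, vary the log-odds $z$ of outcome $c$ while holding fixed the quantities conditioned on in Definition 2.

**Lemma 6:** For every unit interval $I$ and every $K\ge1$, the set $\{z\in I:\kappa_c>K\}$ has Lebesgue measure at most $CL/K$.

*Proof:* Write $\nu^\pi(z)=\theta_c\mu_j^\pi$. Increasing $z$ by $x$ multiplies $\theta_c$ by $e^x$ and renormalizes class $j$. Since $\sum_{i'}M_{ji'}=0$, the linear term in Lemma 2 is $xg_c^\pi$. For $|x|\le1$, the relative entropy is

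$$\log(1+\theta_c(e^x-1))-\theta_cx\le\theta_cx^2.$$

Therefore

$$V^\pi(z+x)\ge V^\pi(z)+xg_c^\pi(z)-\nu^\pi(z)x^2.\tag{8}$$

Fix $v>0$. For every $z\in I$ and every plan with $\nu^\pi(z)\le v$, define

$$a_{z,\pi}(x)=V^\pi(z)+g_c^\pi(z)(x-z)-v(x-z)^2+vx^2.$$

This function is affine in $x$, with slope $g_c^\pi(z)+2vz$. The family is nonempty because a plan can halt immediately. Let $\Phi$ be its supremum. By (2), all the slopes lie in an interval of length $4v$. Thus $\Phi$ is convex on $\mathbb R$, and the measure $\Phi''$ has total mass at most $4v$.

By (8), $\Phi(x)\le V^*(x)+vx^2$ on $I$. Consequently,

$$\Phi(z)-a_{z,\pi}(z)\le\ell^\pi(z).\tag{9}$$

Suppose that plans $\pi,\pi'$ violate (3) at $z$, with $G=g_c^\pi-g_c^{\pi'}>0$ and

$$v/2\le\nu^\pi+\nu^{\pi'}+\eta\theta_c\le v.\tag{10}$$

Put $x=4G/(Kv)$. The violation gives $\ell^\pi+\ell^{\pi'}<Gx/2$. Bound $\Phi(z+x)$ below by $a_{z,\pi}(z+x)$ and $\Phi(z-x)$ below by $a_{z,\pi'}(z-x)$. Using (9), we obtain

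$$\Phi(z+x)+\Phi(z-x)-2\Phi(z)\ge Gx-\ell^\pi-\ell^{\pi'}>Gx/2.$$

The left side is at most $x\,\Phi''(I_z)$, where $I_z=(z-x,z+x)$. Hence $\Phi''(I_z)>Kv|I_z|/16$.

Any compact subset of the union of these intervals has a finite subcover in which each point lies in at most two intervals. The union therefore has measure at most $2\cdot16\cdot4v/(Kv)=128/K$.

Finally, $\theta_c$ varies by at most a factor $e$ on $I$, and the middle expression in (10) lies in $[\eta\theta_c,(2H+1)\theta_c]$. So $O(L)$ powers of two $v$ cover all violations. ∎

Sum Lemma 6 over the intervals $[n,n+1]$, weighted by the conditional density. This gives $\Pr(\kappa_c>K)\le C\rho L/K$. Since $1\le\kappa_c\le2/\zeta$ and $\rho\ge1$, integration gives $\mathbb E\kappa_c\le C\rho L^2$. Summing over $c$ and $s\in S_0$ proves (b). ∎

### C. Proof of Proposition 1

At the start state, two actions share one class, which is a coin of bias $\vartheta$. Each action bets on one face. A correct bet leads to an absorbing state with reward $1$, and an incorrect bet leads to one with reward $0$. The start state has reward $0$. All other transitions form a second, deterministic class.

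Put $x_0=\epsilon/H$, take $x\in(x_0,2x_0]$, and consider $\vartheta=\frac12\pm x$. Betting on the less likely face loses $2x(H-1)>\epsilon$, so it makes all $H$ steps of the episode mistakes.

The relative entropy between the two coins is at most $9x^2\le36x_0^2$. Put $n=\lfloor1/(72x_0^2)\rfloor$. By Pinsker's inequality, in each of the first $n$ episodes the probabilities of a wrong bet under the two hypotheses sum to at least $1/2$. Under either hypothesis, the expected number of wrong bets in these episodes is at most $N(\vartheta)/H+\delta n$. Thus

$$N(\tfrac12+x)+N(\tfrac12-x)\ge nH/4.$$

This gives the first claim. Integration over $x\in(x_0,2x_0]$ gives the second. ∎

## V. SAMPLE BOUNDS FOR WEIGHTED BELIEFS

We now return to the setting of (1) and drop Assumption 1. A belief consists of counts $\alpha_{ji}\ge0$ with totals $n_j>0$ and means $\hat\theta_j=\alpha_j/n_j$. An outcome in class $j$ adds $w(j,j')\in[0,1]$ to the corresponding count of class $j'$, where $w(j,j)=1$. In [1], each state-action pair is its own class.

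The proof in [1] treats probabilities computed from the belief as the probabilities of actual events. We adopt that convention explicitly: each outcome is drawn from the current mean.

Let $V_{\rm B}^\pi$ be the value of a plan in this evolving process, and let $V_{\rm B}^*$ be its maximum. Let $\bar V=\mathbb EV^*(\theta)$, where the $\theta_j\sim\mathrm{Dirichlet}(\alpha_j)$ are independent. This is the expected value of a planner who is told a model drawn from the belief.

Partition the classes into groups of sizes $M_g$, with weights at least $p_g$ within group $g$. Put

$$D=\sum_g\min\{M_g,1/p_g\},\qquad L'=\log(|S||A|H/\zeta).$$

**Theorem 2:** Let $\epsilon\le1$. In the continuing mode of this process, there is a polynomial-time agent whose plans, with probability at least $1-\delta$, satisfy

$$HV_{\rm B}^{\pi}\ge H\max\{V_{\rm B}^*,\bar V\}-\epsilon$$

at all but $C\big(DH^3L'^2/\epsilon^2+H^2\log(2/\delta)/\epsilon\big)$ steps.

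For the partition in (1),

$$D\le h|A|\min\{M,1/p\}\le2h|A|\,\frac{1-(1-p)^M}{p}.$$

Up to logarithms, Theorem 2 thus saves a factor $H^3$, removes the second term of (1), and adds the benchmark $\bar V$. It has no dependence on $k$. Weights may vanish outside visible sets, so it also covers local side information, with groups of mutually visible states.

### A. Proof of Theorem 2

Put $r=R/H$ and $\phi=H+8L'/\zeta$. Starting from $W_H=\underline W_H=0$ and writing $v_i=W_{t+1}(f(s,a,i))$, compute

$$Q_t(s,a)=r(s,a)+\hat\theta_j\cdot v+\zeta\operatorname{Var}_{\hat\theta_j}(v)+\phi/n_j,\qquad W_t(s)=\min\{1,\max_aQ_t(s,a)\}.$$

Let $\pi$ choose maximizing actions. At those actions, with $\underline v_i=\underline W_{t+1}(f(s,a,i))$, set

$$\underline W_t(s)=\max\{0,\ r(s,a)+\hat\theta_j\cdot\underline v-H/n_j\}.$$

By induction, $\Gamma_t=W_t-\underline W_t\in[0,1]$. The agent adopts $\pi$ if $\Gamma_0\le15\zeta$ at its current state. Otherwise it follows $\pi$ for an excursion.

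*Accuracy.* Within $H$ steps, the mean of class $j$ moves by at most $H/n_j$ in total variation. Backward induction gives $\underline W_0\le V_{\rm B}^\pi$ and $V_{\rm B}^*\le W_0$.

Next, fix $v\in[0,1]^{O_j}$ with mean $\bar v$ and variance $\sigma^2$ under $\hat\theta_j$. Put $x=\zeta\sigma^2+8L'/(\zeta n_j)$. We claim that

$$\Pr(\theta_j\cdot v>\bar v+x)\le e^{-L'}.$$

We may assume $\bar v+x<1$, so that $a_i=v_i-\bar v-x\in[-1,1]$. Represent $\theta_j$ by normalized independent gamma variables, and apply the Chernoff bound with parameter $q=\zeta/2$. The probability is at most

$$\prod_i(1-qa_i)^{-\alpha_{ji}}\le\exp\big(n_j[-qx+q^2(\sigma^2+x^2)]\big)\le e^{-n_jqx/4}\le e^{-L'}.$$

A union bound over $(s,a,t)$ and backward induction give $V^*(\theta)\le W_0$ with probability at least $1-\zeta$. Hence $\bar V\le W_0+\zeta$. Every plan adopted outside an excursion is therefore within $16\zeta\le\epsilon/H$ of both benchmarks.

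*Progress.* Along an excursion, put $y_t=\phi/n_{j_t}$, using the counts at its start, and let $X=\min\{1,\sum_ty_t\}$. Let $\tau$ be the first $t$ with $y_0+\dots+y_t>1$, or $H$ if there is none. Then $\sum_{t<\tau}y_t\le X$ and $\mathbf 1\{\tau<H\}\le X$.

Write $\sigma_t^2$ for the variance in $Q_t$, and $\mathbb E_t$ for conditional expectation at step $t$. We have

$$W_t^2-(\hat\theta_j\cdot v)^2\le2(r_t+\zeta\sigma_t^2+y_t).$$

Replacing the initial mean by the current one changes the expectation of a $[0,1]$-valued function by at most $y_t$. It follows that

$$\sigma_t^2\le\mathbb E_tW_{t+1}^2-W_t^2+2r_t+2\zeta\sigma_t^2+3y_t,\qquad \Gamma_t\le\mathbb E_t\Gamma_{t+1}+\zeta\sigma_t^2+3y_t.$$

Put $\Sigma=\mathbb E\sum_{t<\tau}\sigma_t^2$. Summing the first inequality gives $\Sigma\le6+2\zeta\Sigma$, so $\Sigma\le7$. Summing the second gives $\Gamma_0\le7\zeta+4\mathbb EX$. Every excursion thus has $\mathbb EX\ge2\zeta$.

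*Counting.* Put $m'=H\phi/\zeta$, and obtain $Y$ from $X$ by omitting classes with $n_j\ge m'$. Then $\mathbb EY\ge\zeta$.

Let $\tilde n_t$ be the running count of the class used at step $t$. Since $1+\tilde n_t\le\phi+n_{j_t}$,

$$Y\le2\phi\sum_t\frac{\mathbf 1\{\tilde n_t<m'+H\}}{1+\tilde n_t}.$$

After $l$ uses of group $g$, each of its classes has count at least $p_gl$. After $l$ uses of a single class, that class has count at least $l$. Summing the resulting harmonic series over all time gives

$$\sum Y\le2\phi D\,\big(1+\log(1+m'+H)\big).$$

By (7), there are at most $C(\phi DL'+\log(2/\delta))/\zeta$ excursions with probability at least $1-\delta$. Multiplying by $H$ and using $\phi\le CHL'/\epsilon$ completes the proof. ∎

## VI. CONCLUSION & FUTURE WORK

When side information identifies classes of nearly identical dynamics, an agent without a prior can certify near-optimality in the true MDP. Averaged over any regular distribution of dynamics, its high-probability bound on mistakes is of order $H^2/\epsilon$, for fixed $d$, $\rho$, and $|S_0|$ and up to logarithms.

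Three questions remain open. The average bound is quadratic in $d$, and we have not shown that this is necessary. In the continuing mode it also carries a factor $|S|$, whose optimal order we do not know. Finally, the $1/\epsilon$ rate is proved only for full pooling within classes. For fixed fractional weights we prove the $1/\epsilon^2$ bound of Theorem 2.
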